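\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bfl}{\mathbf{l}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the spectral limit theorem for high dimensional covariation matrices with piecewise constant volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the empirical covariation matrix formed from $n$ equidistant increments of an $N$-dimensional Brownian integral, where $N/n\to c\in(0,\infty)$. The integrand is a matrix-valued step function, independent of the Brownian motion, whose values have bounded norms and mixed spectral moments with non-random limits. Heinrich and Podolskij showed that the spectral distribution converges almost surely, and stated a formula for the moments of the limit. We give a short, self-contained proof under the same hypotheses. It consists of two Gaussian moment bounds, an induction based on removing one increment, and the expansion of a geometric series. The combinatorial constant in the original moment formula is incorrect as printed, and we prove the formula with the correct constant.

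\medskip
{\it Keywords}: covariation matrices, formal power series, method of moments, random matrices.

\medskip
{\it AMS 2020 Subject Classification:} 60B20, 60F15, 05A15.
\end{abstract}

\section{Introduction}\label{sec1}

It has been known since \cite{MP} that the eigenvalues of a sample covariance matrix do not approximate those of the population when the dimension is comparable to the sample size; see \cite{BS} for an account of the theory. The same happens for high frequency observations of a diffusion, with the added feature that the covariance of the data changes over time.

The model treated here is that of Heinrich and Podolskij \cite{HP}. Fix $0=t_0<\dots<t_m=1$. Let $W$ be an $N$-dimensional Brownian motion, let $(T_1,\dots,T_m)$ be a family of real $N\times N$ matrices which is deterministic or independent of $W$, and put
\begin{equation}\label{model}
X_t=X_0+\int_0^t f_s\,dW_s,\qquad f_t=\sum_{l=1}^m T_l\,1_{[t_{l-1},t_l)}(t).
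\end{equation}
With $^*$ for transposition, the empirical covariation matrix is
\begin{equation}\label{cov}
[X]^N_n=\sum_{i=1}^n x_ix_i^*,\qquad x_i=X_{i/n}-X_{(i-1)/n}.
\end{equation}
The spectral distribution $F^A$ of a symmetric $N\times N$ matrix $A$ gives mass $1/N$ to each eigenvalue, counted with multiplicity. We write $\|A\|$ for the operator norm and $|x|$ for the Euclidean norm.

For constant $f$ the limit of $F^{[X]^N_n}$ is classical \cite{MP,SB}. Integrands that vary through a scalar factor are studied in \cite{ZL}, and those with fixed eigenvectors in \cite{MWY}. In \eqref{model} the matrices $T_lT_l^*$ need not commute. The proof in \cite{HP} deals with this by expanding traces into matrix entries and classifying the resulting colored graphs. Our purpose is to give a simpler proof of the main result of that paper, which reads as follows.

\begin{theo}\label{main}
Let $N/n\to c\in(0,\infty)$ and suppose that:
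\begin{itemize}
\item[(i)] for some constant $\tau_0>0$ we have $\|T_l\|\le\tau_0$ for all $l$ and $N$;
\item[(ii)] for every $k\ge1$ and $\bfl\in\{1,\dots,m\}^k$ there is a non-random number $M_{\bfl}$ with
\begin{equation}\label{msm}
\frac1N\tr\big(T_{l_1}T_{l_1}^*\cdots T_{l_k}T_{l_k}^*\big)\longrightarrow M_{\bfl}\quad\text{almost surely.}
\end{equation}
\end{itemize}
Then, almost surely, $F^{[X]^N_n}$ converges weakly to a non-random, compactly supported probability measure $F$, whose moments are
\begin{equation}\label{moments}
m_k=\sum_{r=1}^k c^{r-1}\sum_{\nu_1+\dots+\nu_r=k}\ \sum_{\bfl'\in\{1,\dots,m\}^k}c_{r,\nu,\bfl'}\prod_{a=1}^r M_{\bfl^{(a)}}\prod_{l=1}^m(t_l-t_{l-1})^{s_{l,\nu,\bfl'}}.
\end{equation}
Here $\bfl'=(\bfl^{(1)},\dots,\bfl^{(r)})$ is cut into consecutive blocks of lengths $\nu_1,\dots,\nu_r\ge1$, and $s_{l,\nu,\bfl'}=\sum_{a=1}^r n_l^{(a)}$ with
\[
n_l^{(1)}=\#\{j\ge1: l^{(1)}_j=l\},\qquad n_l^{(a)}=\#\{j\ge2: l^{(a)}_j=l\}\quad(a\ge2).
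\]
The constant $c_{r,\nu,\bfl'}$ is the sum over trees in \eqref{cdef}.
\end{theo}

The hypotheses, the mode of convergence and the form of \eqref{moments} are those of \cite[Theorem 1.1]{HP}. The constant $c_{r,\nu,\bfl'}$ has had to be changed. With the definition printed in \cite{HP}, formula \eqref{moments} fails already for $f\equiv I$, as we show in section \ref{secc}.

The idea is to follow the traces $\frac1N\tr\big(([X]^N_n)^kC\big)$ for all products $C$ of the matrices $T_lT_l^*$ at once. For $k=0$ their convergence is condition (ii). Removing one increment expresses the traces of order $k+1$ through those of lower order, up to an error that vanishes almost surely. Convergence therefore follows by induction, and solving the recursion gives \eqref{moments}.

Section \ref{sec2} compares this argument with earlier ones, comments on the hypotheses and defines $c_{r,\nu,\bfl'}$. Section \ref{sec3} contains the whole proof, which uses no result from random matrix theory.

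\section{Related results and remarks}\label{sec2}

We first describe the known approaches to matrices of the type \eqref{cov}, and what we borrow from them.

\subsection{Combinatorial methods}

The proof in \cite{HP} sorts the terms of the expected trace into three classes of graphs. It bounds one class by an inequality for graph-indexed sums from \cite{BS} and enumerates the leading class. A second graph expansion then controls the fourth central moment, and Carleman's condition completes the argument.

One can also regard \eqref{cov}, up to bounded rank, as a sum of independent real Wishart matrices. Their mixed moments are given by sums over pairings \cite{Bry,Red}. One then has to single out the pairings of leading order and to estimate fluctuations. The asymptotic freeness theorems of \cite{V,CC} package work of this kind.

In the proof below no trace is expanded into entries or pairings, and neither the mean nor the variance of a spectral moment is computed. Trees enter only after convergence has been established, because \eqref{moments} is stated in terms of them.

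\subsection{Resolvent methods}

Removing one column and replacing a quadratic form by a trace is the classical device of \cite{MP,SB}. A particularly short version for the Mar\v{c}enko--Pastur law is in \cite{Ya}. For columns with different covariance matrices, deterministic equivalents of the resolvent were obtained in \cite{WCDS,BGC,Yi}. These results go beyond Theorem \ref{main} in several directions. They rest on the existence, uniqueness and stability of the solution of a nonlinear system in the complex half-plane.

The closest earlier work is that of Hoydis, Debbah and Kobayashi \cite{HDK}. Their Theorems 2 and 3 give recursively defined almost sure approximations of traces like ours. They are deduced from the resolvent theorem of \cite{WCDS} by repeated differentiation, together with bounds on the supports. Our equation \eqref{system} is the system of these papers expanded at infinity, so it is not new. Nor is the removal of a column from a matrix power, which Cottatellucci and M\"uller \cite{CM} used for multiuser detection; see also \cite[Theorem 4]{HDK}.

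The simplification is that, once the recursion is indexed by words in the matrices $T_lT_l^*$, it proves the convergence of the traces by itself. The resolvent theorem is not needed. In formal power series the system is triangular, so its unique solvability is immediate, there are no denominators to bound, and stability reduces to the continuity of polynomials.

\subsection{Remarks on the hypotheses}

We regard $N$ as a function of $n$; indexing by $N$ instead changes nothing. For random $T_l$, condition (i) is understood almost surely. No assumption is made on the dependence between the models for different $n$. Indeed, probability enters only through Lemmas \ref{norm} and \ref{quad}, which follow from summable bounds proved for each $n$ separately. Condition (ii) serves only to start the induction in Lemma \ref{conv}.

\subsection{Definition of $c_{r,\nu,\bfl'}$}\label{secc}

Let $G$ be a tree on the labeled vertices $H_1,\dots,H_r$, rooted at $H_1$. Denote by $n_l^{(a),G}$ the number of children $H_b$ of $H_a$ for which $l_1^{(b)}=l$. Write $p^{\overline d}=p(p+1)\cdots(p+d-1)$ for the rising factorial, with $p^{\overline 0}=1$ for all $p\ge0$. We define
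\begin{equation}\label{cdef}
c_{r,\nu,\bfl'}=\frac1{(r-1)!}\sum_G\ \prod_{l=1}^m\prod_{a=1}^r\big(n_l^{(a)}\big)^{\overline{n_l^{(a),G}}},
\end{equation}
where the sum extends over all such trees. With $\Delta_l=t_l-t_{l-1}$, the first moments are
\begin{align*}
m_1&=\sum_l\Delta_lM_l,\qquad m_2=\sum_{l,p}\Delta_l\Delta_pM_{lp}+c\sum_l\Delta_l(M_l)^2,\\
m_3&=\sum_{l,p,q}\Delta_l\Delta_p\Delta_qM_{lpq}+3c\sum_{l,p}\Delta_l\Delta_pM_lM_{lp}+c^2\sum_l\Delta_l(M_l)^3.
\end{align*}

\begin{remark}
The definition in \cite[Section 2.4]{HP} differs from \eqref{cdef} in two places. First, it divides by the number of permutations of $\{2,\dots,r\}$ that change $\bfl'$ or $G$, instead of by $(r-1)!$. That number is zero for $r\le2$. Second, it has the falling factorial $p(p-1)\cdots(p-d+1)$ in place of $p^{\overline d}$.

No choice of normalization can make the falling factorial correct. Take $m=1$, $T_1=I$ and $k=r=3$, so that $n_1^{(1)}=1$ and $n_1^{(2)}=n_1^{(3)}=0$. In each tree on three vertices, either $H_1$ has two children or another vertex has a child. Every product of falling factorials therefore vanishes, and \eqref{moments} would contain no term in $c^2$. But the limit is the Mar\v{c}enko--Pastur law, with $m_3=1+3c+c^2$.

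The missing $c^2$ is the limit of $\frac1N\sum_i|x_i|^6$. It is lost in the proof of \cite[Lemma 3.12]{HP}, which allows a vertex representing an increment to have only degree $2$ or $4$. The error concerns the value of the moments, not the fact that they converge.
\end{remark}

\section{Proof}\label{sec3}

We need the method of moments only in its most elementary form.

\begin{theo}\label{MCT}
If all moments of a sequence of probability measures on $[0,K]$ converge, then the sequence converges weakly to the unique probability measure on $[0,K]$ that has the limiting moments.
\end{theo}

Indeed, every subsequence has a weak limit point on $[0,K]$. This limit point has the limiting moments, and they determine it by the Weierstrass theorem.

In subsection \ref{sgauss} we confine the spectrum to a fixed interval and compare quadratic forms with traces. In subsection \ref{sconv} we deduce that the moments converge, and in subsection \ref{strees} we compute their limits.

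Write $S=[X]^N_n$. Dividing all $T_l$ by $\tau_0$ divides $S$ by $\tau_0^2$ and the right side of \eqref{moments} by $\tau_0^{2k}$, so we assume $\tau_0=1$. Put $C_l=T_lT_l^*$ and $\Delta_l=t_l-t_{l-1}$. A \emph{word} is a finite sequence $w=w_1\cdots w_p$ of letters from $\{1,\dots,m\}$. Its length is $|w|=p$, and $wv$ denotes concatenation. We set $C_w=C_{w_1}\cdots C_{w_p}$, so that $\|C_w\|\le1$. For the empty word, $C_\emptyset=I$ and $M_\emptyset=1$.

Given $T_1,\dots,T_m$, the increments $x_i$ are independent centered Gaussian vectors with covariance matrices $\Sigma_i/n$, where
\[
\Sigma_i=n\int_{(i-1)/n}^{i/n}f_sf_s^*\,ds,\qquad\|\Sigma_i\|\le1.
\]
Let $S_i=S-x_ix_i^*$. Both $S_i$ and $x_ix_i^*$ are positive semidefinite, so
\begin{equation}\label{dom}
\|S_i\|\le\|S\|,\qquad|x_i|^2\le\|S\|.
\end{equation}

\subsection{Two Gaussian estimates}\label{sgauss}

Both estimates are of a standard kind (see \cite{BS}), and we include their short proofs. Let $h$ be a standard Gaussian vector in $\R^N$, independent of everything else.

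\begin{lem}\label{norm}
Let $K=9(2+c)$. Almost surely, $\|S\|\le K$ for all large $n$.
\end{lem}

\begin{proof}
Let $\gamma_d=d(d+2)\cdots(d+2n-2)$ be the $n$-th moment of the $\chi^2_d$ distribution. We estimate $h^*Sh=\sum_i(h^*x_i)^2$ in two ways. It is at least $\|S\|(\xi^*h)^2$, where $\xi$ is a unit eigenvector for the largest eigenvalue of $S$, and $\xi^*h$ is standard normal given $S$. On the other hand, given $h$ and the $T_l$, the variables $h^*x_i$ are independent centered normal with variances at most $|h|^2/n$. Hence
\[
\gamma_1\,\E\big[\|S\|^n\big]\le\E\big[(h^*Sh)^n\big]\le n^{-n}\gamma_N\gamma_n .
\]
Since $\gamma_1\ge n!\ge(n/e)^n$ and $\gamma_d\le(d+2n)^n$, Markov's inequality gives
\[
\PP(\|S\|>K)\le\Big(\frac{3e(2+N/n)}{K}\Big)^n .
\]
This is summable because $3e<9$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{lem}\label{quad}
For every $k\ge0$ and every word $w$, almost surely
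\[
\max_{1\le i\le n}\Big|x_i^*S_i^kC_wx_i-\frac1n\tr\big(S^kC_w\Sigma_i\big)\Big|\longrightarrow0 .
\]
\end{lem}

\begin{proof}
Let $A$ be a fixed real $N\times N$ matrix. Diagonalizing its symmetric part shows that $h^*Ah-\tr A$ is distributed as $\sum_j\lambda_j(h_j^2-1)$ with $|\lambda_j|\le\|A\|$. In the sixth power of this sum, a term in which some index occurs exactly once has mean zero. The other terms involve at most three distinct indices. Thus, for an absolute constant $\kappa$,
\begin{equation}\label{six}
\E\big[(h^*Ah-\tr A)^6\big]\le\kappa N^3\|A\|^6 .
\end{equation}

Put $B_i=S_i^kC_w1_{\{\|S_i\|\le K\}}$ and $\varepsilon_i=x_i^*B_ix_i-\frac1n\tr(B_i\Sigma_i)$. Condition on the $T_l$ and on $(x_j)_{j\ne i}$, and apply \eqref{six} to $A=\frac1n\Sigma_i^{1/2}B_i\Sigma_i^{1/2}$, whose norm is at most $K^k/n$. We obtain
\[
\E\Big[\sum_{i=1}^n\varepsilon_i^6\Big]\le\kappa K^{6k}N^3n^{-5}=O(n^{-2}).
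\]
This is summable in $n$, so $\max_i|\varepsilon_i|\to0$ almost surely.

By Lemma \ref{norm} we may suppose that $\|S\|\le K$. Then $B_i=S_i^kC_w$ for all $i$ by \eqref{dom}, and it remains to replace $S_i$ by $S$ in the trace. The telescoping identity $S^k-S_i^k=\sum_{j=0}^{k-1}S_i^jx_ix_i^*S^{k-1-j}$ and \eqref{dom} give
\[
\frac1n\big|\tr\big((S^k-S_i^k)C_w\Sigma_i\big)\big|\le\frac1n\sum_{j=0}^{k-1}\big|x_i^*S^{k-1-j}C_w\Sigma_iS_i^jx_i\big|\le\frac{kK^k}{n}.\qedhere
\]
\end{proof}

\subsection{Convergence of the spectral moments}\label{sconv}

All series below are formal power series in $z$. Consider the equations
\begin{equation}\label{system}
u_w=M_w+z\sum_{l=1}^m\frac{\Delta_l\,u_{wl}}{1-cz\,u_l},
\end{equation}
one for each word $w$, for unknown series $u_w=\sum_{k\ge0}u_{w,k}z^k$. They say that $u_{w,0}=M_w$, and they express $u_{w,k+1}$ as a polynomial in finitely many coefficients of order at most $k$. So there is exactly one solution, and it is non-random.

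\begin{lem}\label{conv}
Almost surely, $\frac1N\tr(S^kC_w)\to u_{w,k}$ for all $k\ge0$ and all words $w$.
\end{lem}

\begin{proof}
Fix an outcome for which the countably many almost sure statements in (ii), Lemma \ref{norm} and Lemma \ref{quad} all hold. Put
\[
R=(I-zS)^{-1}=\sum_{k\ge0}z^kS^k,\qquad R_i=(I-zS_i)^{-1},
\]
\[
U_w=\frac1N\tr(RC_w),\qquad q_{i,w}=x_i^*R_iC_wx_i .
\]
From $R=I+z\sum_ix_ix_i^*R$ we get
\begin{equation}\label{first}
U_w=\frac1N\tr C_w+\frac zN\sum_{i=1}^nx_i^*RC_wx_i .
\end{equation}
Multiplying the identity $R=R_i+zR_ix_ix_i^*R$ by $x_i^*$ on the left and by $C_wx_i$ on the right, we get
\begin{equation}\label{second}
x_i^*RC_wx_i=\frac{q_{i,w}}{1-z\,q_{i,\emptyset}} .
\end{equation}

Let $J_l$ be the set of $i$ with $[\frac{i-1}n,\frac in]\subset[t_{l-1},t_l]$. These sets are disjoint, $\#J_l/N\to\Delta_l/c$, and $\Sigma_i=C_l$ for $i\in J_l$. At most $m-1$ indices belong to no $J_l$. Their contribution to any coefficient of \eqref{first} tends to zero, because $|x_i^*S^jC_wx_i|\le K^{j+1}$ for large $n$.

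Say that a sequence of series converges \emph{up to order $k$} if the coefficients of $z^0,\dots,z^k$ converge. We show by induction on $k$ that $U_w\to u_w$ up to order $k$ for every word $w$. For $k=0$ this is (ii).

Suppose that it holds for $k$. Let $i\in J_l$. By Lemma \ref{quad}, each coefficient of $q_{i,w}-\frac NnU_{wl}$ tends to zero, uniformly in $i$. Hence $q_{i,w}\to c\,u_{wl}$ and $q_{i,\emptyset}\to c\,u_l$ up to order $k$, uniformly in $i\in J_l$. The coefficients of order at most $k$ in \eqref{second} are fixed polynomials in the coefficients of order at most $k$ of $q_{i,w}$ and $q_{i,\emptyset}$. Therefore
\[
x_i^*RC_wx_i\longrightarrow\frac{c\,u_{wl}}{1-cz\,u_l}\qquad\text{up to order $k$, uniformly in }i\in J_l .
\]
Insert this into \eqref{first}. Because of the factor $z$ in front of the sum, $U_w$ converges up to order $k+1$ to the right side of \eqref{system}, which is $u_w$.
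\end{proof}

For $w=\emptyset$, Lemma \ref{conv} says that the $k$-th moment of $F^S$ converges to $u_{\emptyset,k}$. By Lemma \ref{norm} and Theorem \ref{MCT}, $F^S$ almost surely converges weakly to the non-random probability measure $F$ on $[0,K]$ with these moments.

\subsection{The moments of the limit}\label{strees}

It remains to solve \eqref{system}. We use the familiar reading of $(1-y)^{-1}$ as the generating function of finite lists \cite[Chapter I]{FS}.

\begin{lem}\label{trees}
For $k\ge1$, the coefficient $u_{\emptyset,k}$ equals the right side of \eqref{moments}.
\end{lem}

\begin{proof}
Put $y_l=cz\,u_l$ and substitute \eqref{system} into itself repeatedly. After $p$ steps the remainder is divisible by $z^p$, so
\[
u_w=\sum_{v}z^{|v|}M_{wv}\prod_{j=1}^{|v|}\frac{\Delta_{v_j}}{1-y_{v_j}},
\]
where $v$ runs over all words, including the empty one. The cases $w=\emptyset$ and $w=l$ give
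\begin{align}
u_\emptyset-1&=\sum_{v\ne\emptyset}z^{|v|}M_v\prod_{j=1}^{|v|}\frac{\Delta_{v_j}}{1-y_{v_j}},\label{root}\\
y_l&=c\sum_{v:\,v_1=l}z^{|v|}M_v\prod_{j=2}^{|v|}\frac{\Delta_{v_j}}{1-y_{v_j}}.\label{branch}
\end{align}

These equations describe the following finite objects, defined recursively. An \emph{$l$-branch} is a vertex carrying a word $v$ with $v_1=l$, together with an ordered, possibly empty list of $v_j$-branches at each position $j\ge2$. A \emph{word tree} is a root vertex carrying a nonempty word $v$, together with such a list at each position $j\ge1$. The positions equipped with lists are called \emph{slots}. The \emph{weight} of either object is the product of
\begin{itemize}
\item a factor $z^{|v|}M_v$ for each vertex, where $v$ is its word,
\item a factor $\Delta_l$ for each slot with letter $l$,
\item a factor $c$ for each vertex other than the root of a word tree.
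\end{itemize}

Only finitely many objects have a given total number of letters, so the total weight $Y_l$ of all $l$-branches is a formal series without constant term. The lists of $l$-branches have total weight $\sum_{d\ge0}Y_l^d=(1-Y_l)^{-1}$. Hence $Y_1,\dots,Y_m$ satisfy \eqref{branch}. These equations determine each coefficient from those of lower order, so $Y_l=y_l$. By \eqref{root}, $u_{\emptyset,k}z^k$ is then the total weight of the word trees with $k$ letters.

Consider word trees with $r$ vertices. Label the root $H_1$ and the other vertices $H_2,\dots,H_r$ in any order. Each vertex is identified by the slots and places in lists that lead to it from the root. Thus every word tree gives exactly $(r-1)!$ distinct labeled word trees. If $H_a$ carries the word $\bfl^{(a)}$, of length $\nu_a$, then it has $n_l^{(a)}$ slots with letter $l$, and the weight is
\begin{equation}\label{weight}
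z^kc^{r-1}\prod_{a=1}^rM_{\bfl^{(a)}}\prod_{l=1}^m\Delta_l^{s_{l,\nu,\bfl'}} .
\end{equation}

To specify a labeled word tree with these words, we first choose the underlying tree $G$ on $H_1,\dots,H_r$. Then, for each $a$ and $l$, we arrange the $d=n_l^{(a),G}$ children of $H_a$ whose words begin with $l$ into $p=n_l^{(a)}$ ordered lists. Inserting them one at a time, we have $p,p+1,\dots,p+d-1$ choices, hence $p^{\overline d}$ arrangements. By \eqref{cdef}, the number of labeled word trees with the given words is $(r-1)!\,c_{r,\nu,\bfl'}$. Multiplying by \eqref{weight}, dividing by $(r-1)!$ and summing over $r$, $\nu$ and $\bfl'$ yields \eqref{moments}.
\end{proof}

This completes the proof of Theorem \ref{main}.

\end{document}
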